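# Dimension-Free and Sublinear Bounds for $k$-Means Filtering on Separated Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A stage of Lloyd's $k$-means algorithm assigns each of $n$ points in $\mathbf R^d$ to the nearest of $k$ centers. The filtering algorithm does this by traversing a tree built once on the data. Kanungo et al. analyzed it for clusters of separation $\rho$ and centers that are $\delta$-close to the cluster means, where $\delta<1$. Their bound on the expected number of visited nodes is exponential in $d$ and linear in $n$. We keep their assumptions and their pruning rule, and we change the tree. Let $m=n/(\rho^2(1-\delta)^2)$. First, after $O(dkn+n\log n)$ preprocessing time, the expected number of visited nodes is $O(k+m)$, with a constant independent of the dimension. Second, for fixed $d\ge2$ it can be reduced to $O(k+\min\{k^2m^{1-1/d},\,k^\alpha m^{1-\alpha}\})$, where $\alpha=1/(d^2+1)$. For $\delta>0$ and $k\le m\le n$, the first bound is optimal among all trees in high dimensions, and the second is optimal for fixed $k$. The order $1/d^2$ of $\alpha$ cannot be improved. We also prove that for $d\ge3$ every point set has a tree in which any $k$ centers cause $O(kn^{1-1/d}\log n)$ visits, although we have no efficient implementation of that tree.

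## 1 Introduction

Clustering is a basic step in data analysis, quantization and pattern recognition. In the *$k$-means* formulation, the goal is to place $k$ *centers* so that the sum of squared distances from $n$ data points in $\mathbf R^d$ to their nearest centers is small. The usual heuristic is *Lloyd's algorithm*. Each of its stages groups the points by nearest center and replaces every center by the centroid of its group. Computed directly, a stage takes $O(dkn)$ time.

The data do not change between stages, so it pays to preprocess them. The *filtering algorithm*, found independently by Alsabti, Ranka and Singh [2], Pelleg and Moore [17], and Kanungo et al. [12], stores the data in a tree and assigns whole subtrees to a center at once. Kanungo et al. gave a data-sensitive analysis for the balanced box-decomposition tree (BBD-tree). Suppose that the data come from $k$ distributions with separation $\rho$, and that the centers are $\delta$-close to the means. (Section 3 gives the definitions.) Their theorem bounds the expected number of visited nodes, for $0<\epsilon<1-\delta$, by

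$$O\left(k\left(\frac{c\sqrt d}{\epsilon}\right)^d+2^dk\log n+\frac{dn}{\rho^2(1-\epsilon)^2}\right).\tag{1}$$

Many other exact implementations are known. Those of Elkan [8] and Hamerly [10] keep distance bounds for individual points, and so spend $\Omega(n)$ time per stage. Moore [16] and Lang and Schubert [13] use trees of balls. Curtin [7] proved an $O(n+k\log k)$ time bound for a dual-tree method, assuming bounded expansion constants and linear tree imbalance. Range searching gives a bound of a different kind. For fixed $d$, applying an optimal partition tree [4, 14] to all bisectors of pairs of centers gives $O(k^2n^{1-1/d})$ visited nodes. This bound takes no account of separation, and it is no better than $O(n)$ once $k\ge n^{1/(2d)}$. We know of no earlier bound, under the assumptions of [12], that is free of the dimension or that stays sublinear for all $k=o(n)$.

In this paper we prove bounds of both kinds under those assumptions. We use a tree whose cells are balls and simplices, which we call the *shell tree*. Put

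$$m=\frac{n}{\rho^2(1-\delta)^2}.$$

Theorem 1 replaces (1) by $O(k+m)$, with an absolute constant. For fixed $d\ge 2$ it also gives

$$O\left(k+\min\left\{k^2m^{1-1/d},\;k^{\alpha}m^{1-\alpha}\right\}\right),\qquad \alpha=\frac1{d^2+1}.$$

The additional preprocessing costs as much as a constant number of brute-force stages.

Theorem 2 sets aside the cost of building the tree and of testing its cells. For $d\ge3$, it raises $\alpha$ to $2/(d^2+2)$. It also lowers the assumption-free bound from $O(k^2n^{1-1/d})$ to $O(kn^{1-1/d}\log n)$.

Section 2 describes the algorithm and the tree, and Section 3 proves the upper bounds. Section 4 gives lower bounds. In particular, for $d\ge3$ no tree achieves an exponent $\alpha$ above $4/(d^2-3d+6)$, and trees of boxes cannot beat $\Omega(m)$ even in the plane.

## 2 The Filtering Algorithm

We state the algorithm of [12] for cells of any convex shape. A *cell tree* is a rooted tree whose leaves are the data points. Each internal node $u$ has a closed convex *cell* $C_u$ containing the points below it, and a *midpoint* in the relative interior of $C_u$. The node also stores the number of these points and their vector sum.

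The root receives all $k$ centers as *candidates*. A leaf is assigned to its nearest candidate. At an internal node $u$, let $z^*$ be a candidate nearest to the midpoint. Every other candidate $z$ is discarded unless some point of $C_u$ is strictly closer to $z$ than to $z^*$. If only $z^*$ survives, it takes all the points below $u$. Otherwise $u$ is *expanded*, and the survivors are passed to its children.

A node is *visited* if it receives candidates, and *terminal* if it is visited but not expanded. A hyperplane *crosses* a cell if the cell has points strictly on both sides of it.

**Lemma 1** *Let $u$ be a visited node.*

*(i) If a point $y$ lies in the cells of all proper ancestors of $u$, then some candidate of $u$ is a nearest center of $y$. In particular, every data point is assigned to a nearest center.*

*(ii) If $u$ is expanded, then the bisector of two of its candidates crosses $C_u$.*

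*(iii) If $C_u$ lies in the cells of all ancestors of $u$ and in the closed Voronoi cell of one center, then $u$ is terminal.*

**Proof**: A candidate is discarded only in favor of one that is at least as close to every point of the cell. This gives (i).

For (ii), let $z\ne z^*$ survive. The affine function $|y-z^*|^2-|y-z|^2$ is positive somewhere on $C_u$ and nonpositive at a relative interior point. It therefore takes both signs on $C_u$.

For (iii), form the same function with the center $z$ whose Voronoi cell contains $C_u$. It is nonnegative on $C_u$, and by (i) it is zero at the midpoint. So it vanishes on $C_u$, and only $z^*$ survives. □

The *shell tree* has a parameter $p\ge2$, which equals 2 unless we say otherwise. It is built in four steps.

1. Choose $2k$ data points as *anchors* by $D^p$ sampling [3]. The first is uniform. Each later one is drawn with probability proportional to the $p$th power of its distance from the anchors already chosen. Stop early if all these distances are zero.
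2. Attach each data point $x$ to a nearest anchor, and let $\ell(x)$ be its distance from that anchor. Let $P_a$ be the set of points attached to $a$.
3. Rank $P_a$ by decreasing $\ell$. *Shell $j$* of $a$, for $j\ge0$, consists of the points of ranks $2^j,\dots,2^{j+1}-1$. The last shell may be incomplete. Let $R_j$ be the value of $\ell$ at rank $2^j$.
4. For each shell create a node $v_j$, whose cell is the ball of radius $R_j$ with midpoint $a$. Its children are $v_{j+1}$, if that node exists, and the root of an *inner tree* storing shell $j$. The nodes $v_0$ of all the anchors are children of a root with cell $\mathbf R^d$.

An inner tree may be any cell tree in which no node has exactly one child. The simplest choice places the points of the shell under a single node with the same ball as $v_j$, or uses a lone leaf if the shell has one point. With this choice the construction takes $O(dkn+n\log n)$ time, and a visit takes $O(dk)$ time. The construction uses no information about the cluster distributions or about $\delta$.

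The ingredients have precedents. Moore's anchors hierarchy [16] sorts points by distance from anchors. Chen [6] forms rings around an approximate clustering to build coresets. Xia et al. [19] divide each current cluster into a stable inner ball and outer annuli. Our shells are fixed in advance, and it is their cardinalities that double, from the outside inward.

## 3 Data Sensitive Analysis

We rely on two published results. The first is Corollary 1 of Wei [18], with the constant rounded up. It strengthens a result of Aggarwal, Deshpande and Kannan [1].

**Lemma 2** (Wei [18]) *For every data set and every set $M$ of $k\ge2$ points, the $2k$ anchors satisfy*
$$E\sum_x\ell(x)^p\le 3\cdot4^p\sum_x \mathrm{dist}(x,M)^p.$$

**Lemma 3** (Chan [4]) *Fix $d\ge2$. For $s$ points in $\mathbf R^d$, one can build in $O(s\log s)$ expected time a tree of size $O(s)$ and bounded degree, with simplices as cells and $O(1)$ points per leaf, that has the following property. With probability at least $1-1/s$, every hyperplane crosses $O(s^{1-1/d})$ cells.*

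We turn this *partition tree* into an inner tree by attaching the points as leaves, removing empty nodes and contracting nodes with one child. The largest number of cells crossed by a hyperplane then has expectation $O(s^{1-1/d})$.

Our model is that of [12]. Each data point is drawn independently from one of $k\ge2$ distributions. Let $\mathbf X^{(i)}$ have the $i$th distribution, let $\mu^{(i)}$ be its mean, and let $M$ be the set of means. Define

$$r=\frac12\min_{i\ne j}|\mu^{(i)}-\mu^{(j)}|>0,\qquad \sigma_p=\max_i\left(E|\mathbf X^{(i)}-\mu^{(i)}|^p\right)^{1/p}.$$

Thus $\sigma_2^2$ is the largest trace of a covariance matrix. The *separation* is $\rho=r/\sigma_2$. For $0\le\delta<1$, a set of $k$ centers is *$\delta$-close* if it can be indexed so that $|z^{(i)}-\mu^{(i)}|\le\delta r$ for all $i$. Put

$$g=(1-\delta)r,\qquad m_p=n(\sigma_p/g)^p,$$

so that $m=m_2$.

Given a tree, let $V$ be the *maximum*, over all $\delta$-close sets of centers, of the number of visited nodes. A bound on $E(V)$ therefore also covers $\delta$-close centers that were computed from the data. Expectations are over the data and the construction of the tree. Our main result is the following.

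**Theorem 1** *Let $n$ points be drawn from $k$ cluster distributions with separation $\rho$, let $0\le\delta<1$, and let $m=n/(\rho^2(1-\delta)^2)$.*

*(a) In every dimension, and with any inner trees, the shell tree satisfies $E(V)=O(k+m)$. The constant is absolute.*

*(b) Fix $d\ge2$ and let $\alpha=1/(d^2+1)$. With partition trees as inner trees, the shell tree is built in $O(kn+n\log n)$ expected time, and*
$$E(V)=O\left(k+\min\left\{k^2m^{1-1/d},\;k^\alpha m^{1-\alpha}\right\}\right).$$

*(c) Fix $d\ge2$ and $p>2d^2/(d-1)$, and suppose that $\sigma_p$ is finite. The tree of (b), built with parameter $p$, satisfies $E(V)=O\big(k+k^{1/d}m_p^{1-1/d}\big)$.*

Three comments precede the proof. First, when $\delta$ is bounded away from 1, part (a) reads $O(k+n/\rho^2)$. Both exponential factors of (1) disappear, as do the logarithm and the factor $d$ in the last term.

Second, the factor $(1-\delta)^{-2}$ in $m$ does not appear in the last term of (1), but it is necessary for the BBD-tree as well. Take $d=k=2$ and $\rho=1/(1-\delta)$. Theorem 3(c) below gives $\Omega(n)$ visits, whereas (1) with $\epsilon=(1-\delta)/2$ gives $O((1-\delta)^2n)$ for large $n$. The constant in (1) must therefore be allowed to depend on $\delta$.

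Third, part (c) covers Gaussian clusters, for which $\sigma_p=O(\sigma_2)$ when $p$ is fixed.

The idea of the proof is that a ball is expanded only if all the points ranked before it are expensive. The same accounting limits the number of candidates that enter its shell. Define

$$t(x)=\frac{\ell(x)+\mathrm{dist}(x,M)}{g},\qquad U_a=\sum_{x\in P_a}(10\,t(x))^p.$$

These quantities do not depend on the centers.

**Lemma 4** *Suppose that the node $v_j$ of anchor $a$ is expanded for some $\delta$-close set of centers, and let $s=2^j$. Then $s\le U_a$, and at most $(U_a/s)^{d/p}$ candidates survive at $v_j$.*

**Proof**: Let $h=\mathrm{dist}(a,M)$ and $\tau=(h+R_j)/g$. Each point $x$ of rank at most $s$ satisfies $R_j\le\ell(x)$ and $h\le\ell(x)+\mathrm{dist}(x,M)$, so $\tau\le2t(x)$. Summing over these $s$ points gives

$$s(5\tau)^p\le U_a.\tag{2}$$

A point within distance $g$ of $\mu^{(i)}$ is within $g+\delta r=r$ of $z^{(i)}$. Its distance from every other center is at least $2r-\delta r-g=r$. So if $\tau\le1$, the ball of $v_j$ lies in one closed Voronoi cell. The balls of an anchor are nested, and Lemma 1(iii) would make $v_j$ terminal. Hence $\tau>1$, and (2) gives $s\le U_a$.

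By Lemma 1(i), the candidate $z^*$ at $v_j$ is a nearest center of $a$, so $|z^*-a|\le h+r$. Each survivor $z$ is at least as close as $z^*$ to some point of the ball. Therefore

$$|z-a|\le h+r+2R_j\le(2\tau+1)r.$$

The open balls of radius $r$ around the survivors' means are disjoint, and they lie within distance $(2\tau+3)r\le5\tau r$ of $a$. By volume there are at most $(5\tau)^d$ survivors. Now apply (2). □

**Proof of Theorem 1**: We have $E\sum_x\mathrm{dist}(x,M)^p\le n\sigma_p^p$. Together with Lemma 2, this gives $E\sum_aU_a=O(m_p)$. There are at most $2k$ anchors, so by concavity

$$E\sum_aU_a^{1-\gamma}=O\left(k^\gamma m_p^{1-\gamma}\right)\qquad(0\le\gamma<1).\tag{3}$$

The constant depends only on $p$.

The root and its children account for at most $2k+1$ visits. We charge to each expanded $v_j$ the visit to $v_{j+1}$ and the visits in the inner tree of shell $j$. With $s=2^j$, this charge is at most $2s$. Fix an anchor and write $U=U_a$. By Lemma 4, only powers of two $s\le U$ are charged, and all sums below range over these.

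(a) The total charge to the anchor is at most $\sum_s2s\le4U$. Apply (3) with $\gamma=0$.

(b) At most $q=\min\{k,(U/s)^{d/p}\}$ candidates enter the inner tree. By Lemma 1(ii), each of its expanded nodes is crossed by one of fewer than $q^2$ bisectors. Condition on the data and the anchors. By Lemma 3, the largest charge to the shell over all $\delta$-close centers has expectation

$$O\left(\min\{s,\;q^2s^{1-1/d}\}\right).\tag{4}$$

For $p=2$ and any $s_0>0$, the shells with $s>s_0$ contribute at most a constant times

$$\sum_{s>s_0}U^ds^{1-d-1/d}=O\left(U^ds_0^{1-d-1/d}\right).\tag{5}$$

First take $s_0=U^{1-\alpha}$. Then $U^d=s_0^{d+1/d}$, so (5) is $O(s_0)$. The shells with $s\le s_0$ also contribute $O(s_0)$. By (3), the expected total charge is $O(k^\alpha m^{1-\alpha})$.

Next take $s_0=Uk^{-2/d}$. Now (5) is $O(k^2s_0^{1-1/d})$. The shells with $s\le s_0$ obey the same bound, because $q\le k$. Since $2(d-1)/d^2\ge1/d$, this bound is $O(k^{2-1/d}U^{1-1/d})$. By (3), the expected total charge is $O(k^2m^{1-1/d})$.

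The shells are disjoint, so their partition trees take $O(n\log n)$ expected time to build.

(c) By (4), the expected charge to the anchor is $O\big(\sum_sU^{2d/p}s^{1-1/d-2d/p}\big)$. The condition on $p$ makes the exponent of $s$ positive, so this is $O(U^{1-1/d})$. Apply (3) with $\gamma=1/d$. □

### 3.1 Avoiding the Pairs of Centers

The factor $q^2$ in (4) comes from treating each bisector separately. For $d\ge3$ a Voronoi diagram can have quadratically many facets, so this factor may seem unavoidable. We show that a nearly linear factor suffices when the cells are convex hulls.

**Theorem 2** *Let $d\ge3$. The following bounds hold with absolute constants.*

*(a) Any $n\ge2$ points in $\mathbf R^d$ have a cell tree in which, for every $k$ and every set of $k$ centers, $O(kn^{1-1/d}\log n)$ nodes are visited.*

*(b) Under the assumptions of Theorem 1, there are inner trees for which $E(V)=O(k+k^\beta m^{1-\beta})$, where $\beta=2/(d^2+2)$.*

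This theorem concerns node counts only. Its construction enumerates all Voronoi partitions of a point set, and testing a convex hull takes more than constant time.

A list of centers partitions a finite point set $Q$ by nearest center, with ties going to the earliest center. We call the result a *Voronoi partition* $\Pi$, and write $|\Pi|$ for its number of nonempty parts. The parts have pairwise disjoint convex hulls.

The next lemma plays the role of Haussler's packing lemma [11]. Its proof uses backward analysis, as in the sampling lemma of Gärtner and Welzl [9]. It counts the regions of an overlay through its cells and not its facets; see [15] for sharp counts of this type.

**Lemma 5** *Let $w$ be a probability distribution on the Voronoi partitions of $Q$, and put*
$$\Delta(x,y)=\sum_{\Pi\text{ separates }x,y}\frac{w(\Pi)}{|\Pi|}.$$
*Every subset $T\subseteq Q$ of $i\ge2$ points contains a pair with $\Delta(x,y)\le8e\,i^{-1/d}$.*

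**Proof**: Let $N=\lfloor(d/e)(i/2)^{1/d}\rfloor$. If $N<d$, then $i^{1/d}<2e$ and the claim follows from $\Delta\le1$. So assume $N\ge d$.

A *trial* draws $\Pi$ from $w$. With probability $1/|\Pi|$ it outputs the convex hulls of the parts, and otherwise it outputs nothing. The expected number of hulls output is 1. Let $H(x)$ be the hull containing $x$, or $\mathbf R^d$ if there is no output. Then $H(x)$ and $H(y)$ are disjoint with probability $\Delta(x,y)$.

Perform $N$ independent trials, and let $b(x)$ be the point of least norm in $H_1(x)\cap\dots\cap H_N(x)$. The point of least norm in a nonempty intersection of polyhedra is already the point of least norm in the intersection of at most $d$ of them. Indeed, optimality means that it is a nonnegative combination of inner normals of tight inequalities, and by Carathéodory's theorem $d$ normals suffice. Thus $b(x)$ is determined by a choice of at most $d$ trials and one output hull from each. By independence, the expected number of distinct values of $b$ is at most

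$$\sum_{j\le d}\binom Nj\le\left(\frac{eN}d\right)^d\le\frac i2.$$

Let $f(x)$ be the probability, given these trials, that a further trial has $b(x)\notin H_{N+1}(x)$. In that event, deleting the last of the $N+1$ trials changes the point of least norm. At most $d$ of the $N+1$ trials have this property. By symmetry, $Ef(x)\le d/(N+1)$.

Let $\epsilon$ be the least value of $\Delta$ on pairs from $T$. If $b(x)=b(y)$, two disjoint hulls cannot both contain this point, so $\epsilon\le f(x)+f(y)$. Among the points of $T$ that share a value of $b$, all but at most one therefore have $f\ge\epsilon/2$. Summing over $T$ and taking expectations gives

$$\frac{id}{N+1}\ge\frac i2\cdot\frac\epsilon2.$$

Hence $\epsilon\le4d/(N+1)\le8e\,i^{-1/d}$. □

**Lemma 6** *For $d\ge3$, any $s$ points in $\mathbf R^d$ can be ordered so that every Voronoi partition $\Pi$ separates at most $c|\Pi|s^{1-1/d}$ consecutive pairs. Here $c\ge1$ is an absolute constant.*

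**Proof**: We use the reweighting method of Chazelle and Welzl [5]. Assume $s\ge2$.

A partition with $q\le s$ parts is induced by $q$ centers. It is determined by the signs of the $h=s\binom q2$ quantities $|x-z|^2-|x-z'|^2$. These are linear in the $(d+1)q$ variables given by the coordinates and squared norms of the centers. An arrangement of $h$ hyperplanes in dimension $D$ has at most $(2h+1)^D$ faces. So there are at most $s^{3(d+1)q}$ such partitions. Give each the weight $2^{-q}s^{-3(d+1)q}$. The total weight is at most 1.

Start with $T=Q$. While $|T|\ge2$, apply Lemma 5 to the normalized weights, join the resulting pair by an edge, and remove one of its points from $T$. Then multiply the weight of every $\Pi$ that separates the pair by $1+1/|\Pi|$. The edges form a spanning tree, and the final total weight is at most

$$\prod_{i=2}^s\left(1+8e\,i^{-1/d}\right)\le\exp\left(16e\,s^{1-1/d}\right).$$

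If a partition with $q$ parts separates $X$ edges, its weight has grown by a factor of at least $2^{X/q}$. It follows that

$$X/q=O\left(s^{1-1/d}+dq\log s\right).$$

The lemma is trivial unless $2\le q\le s^{1/d}$. In that range $d\le\log_2s$, so $dq\log s=O(s^{1/3}\log^2s)=O(s^{1-1/d})$. Finally, listing the points in depth-first order at most doubles the number of separated pairs. □

**Proof of Theorem 2**: Given at most $s$ points, build a balanced binary tree over the order of Lemma 6. Let the cell of each node be the convex hull of its points. Suppose that at most $q$ centers enter this tree, and put $X=cqs^{1-1/d}$. By Lemma 1(iii), applied to this tree and these centers, every expanded node contains a separated consecutive pair. So at most $\min\{2^l,X\}\le X^{3/4}2^{l/4}$ nodes are expanded at depth $l$. The number of visited nodes is therefore both $O(X\log 2s)$ and $O(X^{3/4}s^{1/4})$. The first bound proves (a).

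For (b), use these trees as inner trees and charge as in Theorem 1. Lemma 4 allows $q=(U/s)^{d/2}$. Put $s_0=U^{1-\beta}$. For $s>s_0$,

$$X=cs\,(s_0/s)^{d/2+1/d}\le cs\,(s_0/s)^{3/2}.$$

The charge to such a shell is $O(s_0(s_0/s)^{1/8})$, and these charges sum to $O(s_0)$. The shells with $s\le s_0$ contribute at most $4s_0$. Apply (3) with $\gamma=\beta$. □

## 4 Lower Bounds

An *instance* consists of $k$ cluster distributions, with each data point choosing its cluster uniformly at random. In the next theorem the tree may depend in any way on the instance and on the sample.

**Theorem 3**

*(a) Let $d,k,p\ge2$ and $0<\delta<1$. For every $n$ and every value of $m_p$ in $[k,n]$, there is an instance on which every cell tree has $E(V)=\Omega\big(k^{1/d}m_p^{1-1/d}\big)$. The constant depends only on $p$.*

*(b) Fix $d\ge3$ and $\delta=1/2$. If some choice of cell trees achieves $E(V)=O(k+k^\gamma m^{1-\gamma})$ on all instances, then $\gamma\le4/(d^2-3d+6)$.*

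*(c) Let $d=k=2$ and $0<\delta<1$. For every $n$ and every value of $m$ in $[1,n]$, there are an instance and a fixed $\delta$-close pair of centers for which every tree of axis-parallel boxes, and every BBD-tree, has $\Omega(m)$ visited nodes in expectation.*

In the range covered by part (a), Theorem 1(a) is therefore optimal when $d\ge\log_2(m/k)$. Theorem 1(b) is optimal for fixed $k$, and Theorem 1(c) is optimal for all $k$. By part (b), the bound of Theorem 1(c) fails for $p=2$ when $d\ge7$, whatever tree is used.

We begin with an averaging argument that is standard for crossing numbers [5].

**Lemma 7** *Fix a cell tree and $h$ of its data points. Suppose that a random set of centers gives each of these points a unique nearest center, and gives any two of them different nearest centers with probability at least $\epsilon$, where $\epsilon\le1$. Then the expected number of visited nodes is at least $\epsilon h$.*

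**Proof**: List the $h$ points in leaf order. The terminal nodes cut this list into intervals, and the points of an interval share their nearest center. So the expected number of terminal nodes is at least $1+\epsilon(h-1)\ge\epsilon h$. □

For example, take the $n$ points of the grid $\{1,\dots,L\}^d$, and let $2\le k\le L$. Choose a random axis, and place $k$ centers along it with spacing $L/(k-1)$ and with the first bisector uniform in $[0,L/(k-1)]$. Any two grid points are separated with probability at least $(k-1)/(dL)$. For fixed $d$ and $2\le k\le n^{1/d}$, Theorem 2(a) is thus optimal up to its logarithm.

**Proof of Theorem 3**: All three instances use the same device. Let $S$ be a finite set of *sites*, at distances between $\lambda$ and $2\lambda$ from a mean $\mu$, and let $0<\sigma\le\lambda$. To *plant* $S$ at $\mu$, put mass $\omega$ at each $y\in S$ and at each reflection $2\mu-y$, where

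$$2\omega\sum_{y\in S}|y-\mu|^p=\sigma^p.$$

These masses total at most 1, and the remainder goes to $\mu$. The resulting distribution has mean $\mu$ and $p$th central moment $\sigma^p$, and

$$\omega\ge\frac{(\sigma/2\lambda)^p}{2|S|}.\tag{6}$$

Clusters at which nothing is planted are point masses. If a data point equals any given site with probability $\Omega(1/n)$, then in expectation a constant fraction of the sites occur in the sample.

(a) Start with the means $0$ and $2e_1$, so that $r=1$ and $g=1-\delta$. The centers $-\delta^2e_1$ and $(2-\delta^2)e_1$ are at distance less than $\delta$ from their means. Their bisector $H_0$ passes through $o=(1-\delta^2)e_1$, and $g<|o|<2g$. Every hyperplane near enough to $H_0$ is also the bisector of a $\delta$-close pair, namely the first center and its mirror image.

Let $s=\lceil m_p/k\rceil$. By volume, the unit ball contains a set $Y$ of $s$ points at mutual distances at least $s^{-1/d}$. For a standard Gaussian vector $w\in\mathbf R^{d+1}$, consider the hyperplane $\{y:w\cdot(y,1)=0\}$. It separates $y$ and $y'$ with probability $\theta/\pi$, where $\theta$ is the angle between $(y,1)$ and $(y',1)$. These two vectors have length at most $\sqrt2$, and they span a parallelogram of area at least $|y-y'|$. So $\theta\ge|y-y'|/2$, and each pair in $Y$ is separated with probability at least $s^{-1/d}/(2\pi)$.

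For each partition of $Y$ that has positive probability, keep one hyperplane that induces it, avoids $Y$, and is not parallel to $e_1$. Now apply the affine map

$$y\mapsto o+(\xi^2y_1,\ \xi y_2,\ \dots,\ \xi y_d).$$

As $\xi\to0$, the image $S$ of $Y$ tends to $o$, and the images of these finitely many hyperplanes tend to $H_0$. For small $\xi>0$, each of them is the bisector of a $\delta$-close pair. We can also plant $S$ at $0$ with $\lambda=g$ and $\sigma=g(m_p/n)^{1/p}$.

Take $\lfloor k/2\rfloor$ widely spaced translates of this configuration, and one more distant mean if $k$ is odd. By (6) and $s\le2m_p/k$, each site has probability at least $2^{-p-2}/n$. Thus $\Omega(ks)$ sites occur in expectation. Sites in different translates always have different nearest centers. Lemma 7 gives $E(V)=\Omega(ks^{1-1/d})$, as required.

(b) Let $L$ be a large integer, $R=4\sqrt d\,L$ and $k=L^{d-1}$. The means are the points

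$$\left(2v,\ \sqrt{R^2-4|v|^2}\right),\qquad v\in\{0,\dots,L-1\}^{d-1}.$$

They lie on the sphere of radius $R$ about the origin, and $1\le r\le2$. For $1\le j\le d-1$, let $M_j$ consist of the $L^{d-j}$ means whose first $j-1$ coordinates are zero.

We derive a set of centers $Z_j$ from the means. Each mean outside $M_j$ moves radially outward by $1/4$. Each mean in $M_j$ moves along the sphere by less than $1/4$, changing only coordinates $j$ and $d$, in such a way that the $j$th coordinates become distinct. Let $B_j$ be the set of these $L^{d-j}$ coordinates. Finally, for a small $\xi>0$, adjust the last coordinate of each center $z$ derived from $M_j$ so that

$$|z|^2=R^2+\xi^jz_j^2.$$

When $\xi$ is small enough, $Z_j$ is $\frac12$-close.

Let $S$ consist of the sites $y=(\xi b_1,\xi^2b_2,\dots,\xi^{d-1}b_{d-1},0)$ with $b_j\in B_j$. Then $|S|=L^{d(d-1)/2}$. Keep $L$ fixed and let $\xi\to0$. For a center $z\in Z_j$ derived from $M_j$,

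$$|y-z|^2-|y|^2-R^2=\xi^j\left((z_j-b_j)^2-b_j^2\right)+O(\xi^{j+1}).$$

For the other centers of $Z_j$, the left side is at least $1-O(\xi)$. So for small $\xi$, the unique nearest center of $y$ in $Z_j$ is the one derived from $M_j$ with $z_j=b_j$. Distinct sites differ in some $b_j$. A uniformly random $Z_j$ therefore separates them with probability at least $1/(d-1)$.

Plant $S$ at every mean, with $p=2$, $\lambda=2R/3$ and $\sigma=1$. Take $n=\lceil R^2|S|\rceil$, so that $m=\Theta(L^2|S|)$. By (6), each site has probability $\Omega(1/n)$, and Lemma 7 gives $E(V)=\Omega(|S|)$. Since $d\ge3$, we have $k=o(|S|)$ as $L\to\infty$. Comparing exponents of $L$ in the assumed upper bound yields

$$\frac{d(d-1)}2\le(d-1)\gamma+\left(\frac{d(d-1)}2+2\right)(1-\gamma).$$

This is equivalent to $\gamma\le4/(d^2-3d+6)$.

(c) Use the two means and two centers from the start of (a). Choose coordinates with origin $o$ in which $H_0$ is the line $y_1=y_2$. For small $\xi>0$ and $1\le i\le\lceil m\rceil$, define

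$$y^{(i)}=\xi\left(i,\ i+\tfrac1{10}\right),\qquad w^{(i)}=\xi\left(i+\tfrac12,\ i+\tfrac14\right).$$

Plant the sites $y^{(i)}$ at the first mean, with $p=2$, $\lambda=g$ and $\sigma=g\sqrt{m/n}$. By (6), $\Omega(m)$ sites occur in expectation.

The sites lie strictly on one side of $H_0$, and the points $w^{(i)}$ lie strictly on the other. The sequence $y^{(1)},w^{(1)},y^{(2)},w^{(2)},\dots$ increases strictly in both coordinates. So a box that contains two sites is crossed by $H_0$.

A BBD cell is a box, possibly with an inner box removed. Suppose that it contains three sites. The two points $w^{(i)}$ adjacent to the middle site lie in the outer box. They cannot both lie in the inner box, since the middle site would then be interior to it. So this cell is crossed as well.

In either kind of tree, neither center is discarded at a node holding three distinct sites, or at any of its ancestors. Each terminal node therefore holds at most two distinct sites. □

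## 5 Concluding Remarks

Under the assumptions of Kanungo et al., a suitable tree removes the dimension from the bound on visited nodes, and in fixed dimension it makes the bound sublinear in $n$. For $d\ge3$, the best exponent $\gamma$ in a bound of the form $O(k+k^\gamma m^{1-\gamma})$ satisfies

$$\frac2{d^2+2}\le\gamma\le\min\left\{\frac1d,\ \frac4{d^2-3d+6}\right\}.$$

The exponent $1/(d^2+1)$ is attained with $O(kn+n\log n)$ expected preprocessing time. As in [12], the data-sensitive bounds apply to stages in which the centers are already $\delta$-close, and they say nothing about the number of stages. We have not tested the shell tree experimentally.

Two questions remain open. One is the exact value of the best exponent. The other is whether an order as in Lemma 6 can be found in polynomial time.

## References

[1] A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for $k$-means clustering. In *Proceedings of APPROX-RANDOM*, 2009.

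[2] K. Alsabti, S. Ranka, and V. Singh. An efficient $k$-means clustering algorithm. In *Proceedings of the First Workshop on High Performance Data Mining*, 1998.

[3] D. Arthur and S. Vassilvitskii. $k$-means++: The advantages of careful seeding. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2007.

[4] T. M. Chan. Optimal partition trees. *Discrete and Computational Geometry*, 47:661–690, 2012.

[5] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, 4:467–489, 1989.

[6] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM Journal on Computing*, 39:923–947, 2009.

[7] R. R. Curtin. Dual-tree $k$-means with bounded iteration runtime. arXiv:1601.03754, 2016.

[8] C. Elkan. Using the triangle inequality to accelerate $k$-means. In *Proceedings of the International Conference on Machine Learning*, 2003.

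[9] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete and Computational Geometry*, 25:569–590, 2001.

[10] G. Hamerly. Making $k$-means even faster. In *Proceedings of the SIAM International Conference on Data Mining*, 2010.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[12] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. Piatko, R. Silverman, and A. Y. Wu. An efficient $k$-means clustering algorithm: Analysis and implementation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24:881–892, 2002.

[13] A. Lang and E. Schubert. Accelerating $k$-means clustering with cover trees. arXiv:2410.15117, 2024.

[14] J. Matoušek. Efficient partition trees. *Discrete and Computational Geometry*, 8:315–334, 1992.

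[15] G. Montúfar, Y. Ren, and L. Zhang. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM Journal on Applied Algebra and Geometry*, 6, 2022.

[16] A. Moore. The anchors hierarchy: Using the triangle inequality to survive high dimensional data. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2000.

[17] D. Pelleg and A. Moore. Accelerating exact $k$-means algorithms with geometric reasoning. In *Proceedings of the ACM SIGKDD Conference*, pages 277–281, 1999.

[18] D. Wei. A constant-factor bi-criteria approximation guarantee for $k$-means++. In *Advances in Neural Information Processing Systems*, 2016. arXiv:1605.04986.

[19] S. Xia et al. Ball $k$-means: Fast adaptive clustering with no bounds. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 44, 2022.
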